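# A Short Proof of Minimax Adaptive Online Regression over Besov Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liautaud, Gaillard and Wintenberger showed that learning each wavelet coefficient with its own parameter-free rule achieves the minimax regret rate against every Besov space $B^s_{pq}$ with $s>d/p$. We give a one-page proof for the same algorithm, under the same assumptions. It replaces their nonlinear approximation argument by one application of Hölder's inequality at each resolution level. It also removes a logarithmic loss and gives the exact power of the logarithm at $s=d/2$. Combined with an adaptive partition, the same estimate yields their locally adaptive bounds, including the fast rates for exp-concave losses, with two adjustments that we show to be necessary.

## 1 Introduction

In online regression, a learner receives inputs $x_1,x_2,\dots\in\mathcal X$ one at a time. At round $t$ it predicts $\hat f_t(x_t)\in\mathbb R$, and a convex loss $\ell_t$ is then revealed. Inputs and losses may be chosen by an adversary. The learner is compared with a function $f$ through the regret

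$$R_T(f):=\sum_{t=1}^T\big(\ell_t(\hat f_t(x_t))-\ell_t(f(x_t))\big).$$

Over a ball of $B^s_{pq}$ with $s>d/p$, the minimax regret for Lipschitz losses is $T^{\max\{1/2,\,1-s/d\}}$ up to logarithms [14]. Liautaud, Gaillard and Wintenberger [11, Theorem 1] proved that an explicit wavelet algorithm attains this rate without knowing $(s,p,q)$ or the norm of $f$. Our purpose is to simplify the proof of that theorem. The whole argument is in Appendix A.

**Nonlinear approximation.** The difficulty comes from the fine levels. Cutting the wavelet series where $2^{jd}\approx T$ leaves a uniform error of order $T^{-s/d+1/p}$, which is too large when $p<\infty$. The proof in [11] therefore builds an intermediate comparator. It reweights and sorts the fine coefficients and keeps the largest ones. It then bounds the cost of learning the coarse part, the cost of learning the retained coefficients, and the error from the discarded ones, and balances three parameters. The same construction appears in the sequel [12]. We always refer to the revised version of [11]; the first arXiv version uses a truncation estimate that requires $p=\infty$.

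We compare the algorithm with $f$ itself. However many wavelets a level contains, $T$ inputs can activate them only $O(T)$ times in total. As a result, the regret of a level is at most a constant times $T^{1-1/r}$ times the $\ell^r$ norm of its rescaled coefficients, for all $r\ge2$ at once. We take $r=2$ on coarse levels and $r=\max\{p,2\}$ on fine levels, and sum two geometric series.

**Coordinate-wise online learning.** Splitting regret over coordinates, so that rare features cost little, is a standard idea [3, 4, 13]. It was applied to wavelet dictionaries in [17]. Constructive multiscale regression by chaining is due to [5]. The closest antecedents of our estimate are in [10, 11]. The first counts visits to dyadic cubes for Hölder comparators, and applies Hölder's inequality with comparator exponents $r\le2$. The second treats the coarse levels essentially as we do. The rate $T^{1-1/r}$ in $r$-uniformly convex spaces is also classical [15, 16]. Our contribution is to obtain this rate level by level from the given algorithm and to use it in place of nonlinear approximation. Table 1 compares the resulting bounds.

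**Table 1.** Regret of Algorithm 1, apart from the factors contributed by the scalar update rule.

| Regime | [11, Appendix A] | This work |
|---|---|---|
| $s>d/2$ | $\sqrt T(\log T)^{(1/p-1/q)_+}$ | $\sqrt T$ |
| $s=d/2$ | $\sqrt T\log T$ | $\sqrt T(\log T)^{1-1/q}$ |
| $s<d/2$ | $T^{1-s/d}(\log T)^{(1/p-1/q)_+}$ | $T^{1-s/d}$ |

**Local adaptivity.** Competing with the prunings of a tree gives bounds that depend on local smoothness [9, 10, 11]. Section 4 shows that our estimate also covers this part of [11]. The additional ingredient is the adaptive subdivision of Birman and Solomjak [1]; see also [2].

**Context and notation.** We normalize the domain to $\mathcal X=[0,1]^d$. The losses $\ell_t:\mathbb R\to\mathbb R$ are convex and $G$-Lipschitz, and $\ell_t'$ denotes a subgradient. For a vector or sequence, $\|\cdot\|_r$ is the $\ell^r$ norm.

## 2 Background and wavelet representation

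Fix an orthonormal $S$-regular wavelet basis of $L^2(\mathcal X)$; see [7, Chapter 4]. From any starting level $j_0\ge0$, a function expands as

$$f=\sum_{k\in\bar\Lambda_{j_0}}\alpha_{j_0,k}\phi_{j_0,k}+\sum_{j\ge j_0}\sum_{k\in\Lambda_j}\beta_{j,k}\psi_{j,k}.\tag{1}$$

**Properties of the basis.** Theorem 1 uses only the following bounds, which are among the assumptions of [11]. There are constants $\lambda,M\ge1$ such that, for all $j$ and $x$,

$$|\bar\Lambda_j|,\ |\Lambda_j|\le\lambda2^{jd},\qquad \sum_k|\phi_{j,k}(x)|,\ \sum_k|\psi_{j,k}(x)|\le M2^{jd/2}.\tag{2}$$

**Besov spaces.** Let $1\le p,q\le\infty$, $s<S$ and $\sigma:=s-d/p>0$. Put

$$\mathbf b_j:=2^{jd/2}(\beta_{j,k})_{k\in\Lambda_j},\qquad a_j:=2^{j\sigma}\|\mathbf b_j\|_p.$$

The Besov norm used in [11] is then

$$\|f\|_{B^s_{pq}}:=\|\boldsymbol\alpha_0\|_p+\|(a_j)_{j\ge0}\|_q .$$

By (2), level $j$ of (1) is bounded everywhere by $M\|\mathbf b_j\|_\infty\le Ma_j2^{-j\sigma}$. The series thus converges uniformly, and we identify $f$ with its sum.

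## 3 Parameter-free wavelet regression

### 3.1 Algorithm: one scalar learner per coefficient

The algorithm of [11] is built on a scalar update rule with the following guarantee.

**Assumption 1** (Parameter-free regret bound). *Given $L>0$, a starting point $c_1$, and at most $T$ gradients $g_t\in[-L,L]$, the rule produces iterates such that, for all $c\in\mathbb R$,*

$$\sum_tg_t(c_t-c)\le|c-c_1|\Big(C_1\sqrt{\textstyle\sum_tg_t^2}+C_2L\Big).\tag{3}$$

We write $C_0:=\max\{1,C_1+C_2\}$.

> **Algorithm 1** (Online Wavelet Decomposition [11]). Keep one copy of the rule for each scaling function of level $j_0$ and each wavelet of levels $j_0,\dots,J$. Detail coefficients start at zero. At round $t$:
>
> 1. Predict $\hat f_t(x_t)=\sum_\varphi c_{\varphi,t}\,\varphi(x_t)$, where $\varphi$ runs over these functions.
> 2. For each $\varphi$ with $\varphi(x_t)\ne0$, update $c_{\varphi,t}$ using the gradient $\ell_t'(\hat f_t(x_t))\,\varphi(x_t)$.

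At level $j$ the gradient bound is $L_j:=GM2^{jd/2}$; a smaller valid bound only improves (3). Rounds with $\varphi(x_t)=0$ contribute nothing to either side of (3), so we may include them in the sums.

### 3.2 Regret analysis of Algorithm 1

**Theorem 1** (Regret against Besov functions). *Let $T\ge1$, $1\le p,q\le\infty$, $s-d/p>\varepsilon>0$ and $S>s$. Under Assumption 1, run Algorithm 1 from zero coefficients, with $j_0=0$ and $J=\lceil\frac S{d\varepsilon}\log_2T\rceil$. Then every $f\in B^s_{pq}$ satisfies*

$$R_T(f)\le C\,C_0\,G\,\|f\|_{B^s_{pq}}\cdot\begin{cases}\sqrt T&\text{if }s>d/2,\\ \sqrt T\,(1+\log_2T)^{1-1/q}&\text{if }s=d/2,\\ T^{1-s/d}&\text{if }s<d/2,\end{cases}$$

*where $C$ depends only on $d,s,p,\lambda,M$.*

The case $p\le2$ falls under the first line, since $s>d/p$. The theorem follows by applying the next lemma to each level. Both are proved in Appendix A.

**Lemma 1** (Regret of one level). *Let $\mathbf g_1,\dots,\mathbf g_T\in\mathbb R^K$ satisfy $\|\mathbf g_t\|_1\le L$. Run the rule of Assumption 1 in each coordinate, producing vectors $\mathbf c_t$. Then, for all $\mathbf c\in\mathbb R^K$ and $r\in[2,\infty]$,*

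$$\sum_{t=1}^T\langle\mathbf g_t,\mathbf c_t-\mathbf c\rangle\le C_0L\,\|\mathbf c-\mathbf c_1\|_r\,T^{1-1/r}.$$

**The critical smoothness.** At $s=d/2$, the statement in [11] displays $\sqrt T$ under the convention that logarithms may be absorbed into the constant, and its proof gives $\sqrt T\log T$. The power of the logarithm in Theorem 1 cannot be lowered, as we show in Appendix B.

**Proposition 1.** *Let $s=d/2$ and $p>2$, and suppose that $|\Lambda_j|\ge2^{jd}/\lambda$ for all $j$. For every algorithm and every $T\ge1$, there are inputs, linear $G$-Lipschitz losses, and a function with $\|f\|_{B^s_{pq}}\le1$ such that*

$$R_T(f)\ge c\,G\sqrt T\,(1+\log_2T)^{1-1/q},\qquad c=c(d,\lambda,M)>0.$$

**Concrete update rules.** Assumption 1 is the idealized form used in [11]. Actual rules, such as the coin-betting rule of [3], satisfy (3) up to an additive term $\delta>0$ chosen by the user, with $C_1,C_2$ at most logarithmic in $TL|c-c_1|/\delta$. Our proof invokes (3) once per coordinate, at the starting point or at the coefficient of $f$. For such rules it therefore gives Theorem 1 with an extra term $K\delta$, where $K$ is the total number of coordinates. Now $K$ is polynomial in $T$, and $L_j|\beta_{j,k}|\le GM\|f\|_{B^s_{pq}}$. So $\delta=G/K$ adds $G$ to the bound and makes $C_0$ logarithmic in $T$ and $\|f\|_{B^s_{pq}}$.

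## 4 Adaptation to inhomogeneous regularity

### 4.1 Algorithm: aggregation over a dyadic tree

Let $\mathcal T$ be the tree of dyadic cubes of levels $0,\dots,D$. A node $n$ has a cube $\mathcal X_n$, a level $l(n)$, and a set of rounds $T_n:=\{t\le T:x_t\in\mathcal X_n\}$. A *pruning* is a subtree with the same root whose leaves partition $\mathcal X$.

In this section the basis is compactly supported. After enlarging $\lambda$, each basis function of level $j$ meets at most $\lambda$ cubes of level $j$, and each such cube meets at most $\lambda$ basis functions of level $j$. For $j\ge l(n)$, let $\mathbf b_{j,n}$ be the restriction of $\mathbf b_j$ to the wavelets meeting $\mathcal X_n$. It has at most $\lambda2^{(j-l(n))d}$ entries.

If $\|f\|_\infty\le B$, Cauchy–Schwarz gives $2^{jd/2}|\alpha_{j,k}|\le\sqrt\lambda B$. Let $\mathcal A$ be a grid of mesh $B/\sqrt T$ in $[-\sqrt\lambda B,\sqrt\lambda B]$. An *expert* $e=(n,\mathbf v)$ runs Algorithm 1 on the rounds $T_n$, from level $l(n)$ to level $D$, using the functions that meet $\mathcal X_n$. Its scaling coefficients start at $2^{-l(n)d/2}\mathbf v$, where $\mathbf v$ has entries in $\mathcal A$. This scaling of the grid is the one made explicit in [12]. The set $\mathcal E$ of experts satisfies $\log|\mathcal E|=O(1+D+\log T)$.

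> **Algorithm 2** (Adaptive Online Wavelet Regression [11]). Keep a positive probability vector $\mathbf w_t$ on $\mathcal E$, initially uniform. At round $t$:
>
> 1. Each expert whose cube contains $x_t$ reports its prediction clipped to $[-B,B]$, denoted $y_{e,t}$.
> 2. Predict the average $\hat y_t=\hat f_t(x_t)$ of these reports, with weights proportional to $w_{e,t}$. Set $y_{e,t}:=\hat y_t$ for all other experts.
> 3. Update $\mathbf w_t$ using $\nabla_{e,t}:=\ell_t'(\hat y_t)\,y_{e,t}$. Each reporting expert performs its own step of Algorithm 1.

**Assumption 2** (Second-order aggregation). *For gradients $\nabla_t\in[-GB,GB]^{\mathcal E}$ and every expert $e$, the quantities $\rho_t:=\langle\nabla_t,\mathbf w_t\rangle-\nabla_{e,t}$ satisfy*

$$\sum_t\rho_t\le C_3\sqrt{\log|\mathcal E|\textstyle\sum_t\rho_t^2}+C_4GB.$$

See [6] for such rules and for the sleeping-expert device in step 2.

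### 4.2 Regret guarantees under local smoothness

For a node $n$ and an exponent $s_n\in[s,S]$, define the local seminorm and its rescaled version by

$$\|f\|_{s_n}:=\operatorname{vol}(\mathcal X_n)^{-1/p}\,\Big\|\big(2^{j(s_n-d/p)}\|\mathbf b_{j,n}\|_p\big)_{j\ge l(n)}\Big\|_q,\qquad F_n:=2^{-l(n)s_n}\|f\|_{s_n}.\tag{4}$$

**Theorem 2** (Locally adaptive regret). *Take $T,p,q,s,\varepsilon,S,J$ as in Theorem 1, and $J\le D\le2J$. Suppose that Assumptions 1 and 2 hold and that each loss has a minimizer in $[-B,B]$. Let $f\in B^s_{pq}$ with $\|f\|_\infty\le B$. Consider any pruning, with leaf set $\mathcal L$, and any exponents $s_n\in[s,S]$ for which $F_n<\infty$. Then Algorithm 2 satisfies*

$$R_T(f)\lesssim G\sum_{n\in\mathcal L}\Big(B^{1-\frac d{2s_n}}F_n^{\frac d{2s_n}}\sqrt{|T_n|}\,\mathbf 1_{s_n\ge\frac d2}+F_n|T_n|^{1-\frac{s_n}d}\mathbf 1_{s_n<\frac d2}+B\sqrt{|T_n|}\Big)+G\Delta .$$

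*If the losses are also $\eta$-exp-concave on $[-B,B]$, then*

$$R_T(f)\lesssim G\sum_{n\in\mathcal L}\Big(B^{1-\frac{2d}{2s_n+d}}F_n^{\frac{2d}{2s_n+d}}|T_n|^{\frac d{2s_n+d}}\mathbf 1_{s_n\ge\frac d2}+F_n|T_n|^{1-\frac{s_n}d}\mathbf 1_{s_n<\frac d2}+B\Big)+G\Delta .$$

*Here $\Delta=0$ if all leaves have level at most $D-J$, and $\Delta=\|f\|_{B^s_{pq}}T^{1-S/d}$ otherwise. The symbol $\lesssim$ hides powers of $1+\log T$ and constants depending on $d,S,\varepsilon,\lambda,M,C_1,\dots,C_4$ and, in the second bound, on $\eta GB$.*

The proof is in Appendix C. With $D=J$ and the pruning reduced to the root, the second bound gives the rates announced in [11]: $T^{d/(2s+d)}$ for $s\ge d/2$, and $T^{1-s/d}$ for $s<d/2$.

**Comparison with [11, Theorem 2].** The condition on minimizers is also used in the proof given there. Our statement differs in two respects, and Appendix D shows that neither adjustment can be omitted.

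First, (4) is normalized by the volume of the cube. This changes nothing at the root or when $p=\infty$.

Second, leaves near the last learned level incur the remainder $\Delta$. The algorithm of [11] has $D=J$. Taking $D=2J$ removes the remainder for every pruning of the original tree.

## Conclusion and perspectives

The minimax guarantee of [11] follows from a dimension-free bound on the regret of a single level. The algorithm does not depend on the exponent $r$, so the analysis can choose it separately at each level, and no selection of coefficients is needed. We have not tried to optimize the logarithms in Theorem 2. It would be interesting to find their exact order for exp-concave losses.

# Appendix

## A Proof of Theorem 1

**Step 1: Bounding one level (proof of Lemma 1).** Let $\nu_k:=\sum_t|g_{k,t}|/L$, so that $\sum_k\nu_k\le T$. Put $\theta:=1-1/r\in[\frac12,1]$. We claim that

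$$\sum_tg_{k,t}(c_{k,t}-c_k)\le C_0L\,|c_k-c_{k,1}|\,\nu_k^\theta.\tag{5}$$

- If $\nu_k\ge1$, apply (3) at $c_k$. Then use $\sum_tg_{k,t}^2\le L^2\nu_k$ and $1\le\sqrt{\nu_k}\le\nu_k^\theta$.
- If $\nu_k<1$, apply (3) at $c_{k,1}$ to get $\sum_tg_{k,t}(c_{k,t}-c_{k,1})\le0$. The left side of (5) is then at most $L|c_k-c_{k,1}|\nu_k$, and $\nu_k\le\nu_k^\theta$.

Summing (5) over $k$ proves the lemma, because Hölder's inequality gives

$$\sum_k|c_k-c_{k,1}|\,\nu_k^\theta\le\|\mathbf c-\mathbf c_1\|_r\Big(\sum_k\nu_k\Big)^\theta\le\|\mathbf c-\mathbf c_1\|_r\,T^\theta .$$

**Step 2: Adding the levels.** By convexity,

$$R_T(f)\le\sum_t\ell_t'(\hat f_t(x_t))\,\big(\hat f_t(x_t)-f(x_t)\big).$$

Expand $\hat f_t-f$ using (1). By (2), the gradient vector of the scaling functions or wavelets of level $j$ has $\ell^1$ norm at most $L_j=GM2^{jd/2}$. So Lemma 1 applies to each learned level. A level $j>J$ contributes at most $GMT\|\mathbf b_j\|_\infty$. Hence, for any starting level $j_0$ and initial scaling vector $\boldsymbol\alpha^{\rm init}$,

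$$\frac{R_T(f)}{C_0GM}\le2^{j_0d/2}\|\boldsymbol\alpha_{j_0}-\boldsymbol\alpha^{\rm init}\|_2\sqrt T+\sum_{j=j_0}^J\min_{r\in[2,\infty]}\|\mathbf b_j\|_r\,T^{1-1/r}+T\sum_{j>J}\|\mathbf b_j\|_\infty.\tag{6}$$

**Step 3: Choosing the exponents.** Now $j_0=0$ and $\boldsymbol\alpha^{\rm init}=0$. Write $\|f\|$ for the Besov norm, and recall that $\|\mathbf b_j\|_p=a_j2^{-j\sigma}$ with $a_j\le\|f\|$.

The first term of (6) is at most $\|f\|\sqrt{\lambda T}$. The last is at most $C\|f\|T2^{-J\sigma}\le C\|f\|T^{1-s/d}$, by the choice of $J$. Both are within the claimed bound in every regime. It remains to bound the middle sum.

If $p\le2$, take $r=2$. Since $\|\mathbf b_j\|_2\le\|\mathbf b_j\|_p$, the sum is at most $\|f\|\sqrt T\sum_j2^{-j\sigma}\le C\|f\|\sqrt T$.

If $p>2$, take $r=2$ when $2^{jd}\le T$, and $r=p$ otherwise. Since $\|\mathbf b_j\|_2\le(\lambda2^{jd})^{1/2-1/p}\|\mathbf b_j\|_p$, the sum is at most

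$$\sqrt{\lambda T}\sum_{j:\,2^{jd}\le T}a_j2^{j(d/2-s)}\;+\;T^{1-1/p}\sum_{j:\,2^{jd}>T}a_j2^{-j\sigma}.\tag{7}$$

The second term is at most $C\|f\|T^{1-1/p-\sigma/d}=C\|f\|T^{1-s/d}$. Summing a geometric series bounds the first term by $C\|f\|\sqrt T$ if $s>d/2$, and by $C\|f\|T^{1-s/d}$ if $s<d/2$. If $s=d/2$, Hölder's inequality bounds it by $\sqrt{\lambda T}\,\|(a_j)\|_q(1+\log_2T)^{1-1/q}$. ∎

## B Proof of Proposition 1

We use the standard argument with random signs. Draw independent uniform inputs $x_t$ and independent uniform signs $\xi_t$, and set $\ell_t(y)=-G\xi_ty$. Given the inputs, the learner's total loss has mean zero.

Let $h:=1+\lfloor d^{-1}\log_2T\rfloor$ and $Z_{j,k}:=\sum_t\xi_t\psi_{j,k}(x_t)$. For $j<h$, orthonormality and (2) give

$$\mathbb EZ_{j,k}^2=T,\qquad\mathbb EZ_{j,k}^4\le3T^2+TM^22^{jd}\le(3+M^2)T^2.$$

By Hölder's inequality, $\mathbb E|Z_{j,k}|\ge(\mathbb EZ_{j,k}^2)^{3/2}(\mathbb EZ_{j,k}^4)^{-1/2}\ge\sqrt{T/(3+M^2)}$. Take

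$$f:=\lambda^{-1}h^{-1/q}\sum_{j<h}2^{-jd}\sum_{k\in\Lambda_j}\operatorname{sign}(Z_{j,k})\,\psi_{j,k}.$$

As $s=d/2$, we have $a_j\le h^{-1/q}$ for $j<h$, so $\|f\|_{B^s_{pq}}\le1$. Averaging first over the signs and then over the inputs,

$$\mathbb ER_T(f)=G\lambda^{-1}h^{-1/q}\sum_{j<h}2^{-jd}\sum_k\mathbb E|Z_{j,k}|\ge\frac{G\,h^{1-1/q}\sqrt T}{\lambda^2\sqrt{3+M^2}}.$$

Some realization attains this bound, and $h\ge(1+\log_2T)/(2d)$. ∎

## C Proof of Theorem 2

Set $\gamma=\frac12$ for convex losses and $\gamma=0$ for exp-concave losses. For a node $m$, let $R(m)$ be the regret of Algorithm 2 against $f$ on the rounds $T_m$, and put

$$\Delta_m:=|T_m|\sum_{j\ge D}\|\mathbf b_{j,m}\|_\infty.$$

Under a partition of a cube into subcubes, $R$ is additive, and the sum of the $\Delta_m$ does not increase. Nodes with no rounds have zero regret and may be ignored.

**Step 1: Regret on one cube.** We show that

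$$\frac{R(m)}G\lesssim B|T_m|^\gamma+\sum_{j=l(m)}^{D-1}\min_{r\in[2,\infty]}\|\mathbf b_{j,m}\|_r|T_m|^{1-1/r}+\Delta_m.\tag{8}$$

Choose $e=(m,\mathbf v)$ with each $v_k$ within $B/\sqrt T$ of $2^{l(m)d/2}\alpha_{l(m),k}$. Apply (6) to this expert on the rounds $T_m$, with $r=\infty$ at level $D$. Only functions meeting $\mathcal X_m$ appear, and the first term of (6) is at most $\sqrt\lambda B$. Clipping cannot increase a convex loss that has a minimizer in $[-B,B]$. So the reports $y_{e,t}$ satisfy the bound (8), and it remains to compare $\hat y_t$ with them.

Since $\hat y_t=\sum_{e'}w_{e',t}y_{e',t}$, we have $\rho_t=\ell_t'(\hat y_t)(\hat y_t-y_{e,t})$. This vanishes outside $T_m$, and $|\rho_t|\le2GB$. Convexity and Assumption 2 give

$$\sum_{t\in T_m}\big(\ell_t(\hat y_t)-\ell_t(y_{e,t})\big)\le\sum_t\rho_t\lesssim GB\sqrt{|T_m|}.$$

For exp-concave losses we argue as in [8, 11]. Let $\mu:=\min\{\eta,1/(4GB)\}$. Concavity of $e^{-\mu\ell_t}$, together with $\log(1+z)\le z-z^2/4$ for $|z|\le\frac12$, yields

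$$\ell_t(\hat y_t)-\ell_t(y_{e,t})\le\mu^{-1}\log(1+\mu\rho_t)\le\rho_t-\mu\rho_t^2/4.$$

With $V:=\sum_t\rho_t^2$, the sum over $t$ is at most

$$C_3\sqrt{V\log|\mathcal E|}-\mu V/4+C_4GB\le C_3^2\mu^{-1}\log|\mathcal E|+C_4GB\lesssim GB.$$

This proves (8).

Now fix a leaf $n$ and abbreviate $l=l(n)$, $u=s_n$, $F=F_n$ and $\tau=|T_n|$. By (4),

$$\|\mathbf b_{l+i,n}\|_p\le F\,2^{-i(u-d/p)}\qquad(i\ge0).\tag{9}$$

If $F=0$, then (8) already gives the required bound for this leaf, so assume $F>0$.

**Step 2: Leaves with $u<d/2$.** Here $p>2$. Use (8) with $m=n$, taking $r=2$ at level $l+i$ if $2^{id}\le\tau$, and $r=p$ otherwise. As in (7), the corresponding term is at most $\sqrt{\lambda\tau}F2^{i(d/2-u)}$ in the first case and $F2^{-i(u-d/p)}\tau^{1-1/p}$ in the second. Each is at most $\sqrt\lambda F\tau^{1-u/d}$. There are at most $D$ terms, so

$$R(n)/G\lesssim B\tau^\gamma+F\tau^{1-u/d}+\Delta_n.\tag{10}$$

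**Step 3: Leaves with $u\ge d/2$.** Fix a real number $N\ge1$. Call a node $m$ of the subtree rooted at $n$ *heavy* if

$$\|\mathbf b_{j,m}\|_2>FN^{-u/d}\quad\text{for some }j\text{ with }l(m)\le j<D.$$

Starting from $n$, split heavy cubes until none is left. The process stops, since nodes of level $D$ are not heavy.

To count heavy nodes, fix both the level $l(m)$ and the witnessing level $j=l+i\ge l(m)$. If $2^{id}\le N$, the subtree has at most $N$ nodes of level $l(m)$. Otherwise put $\bar p:=\min\{p,2\}$, so that $u\bar p\ge d$. A wavelet of level $j$ meets at most $\lambda$ cubes of level $l(m)$. Summing over these cubes, and using (9) and the bound $\lambda2^{id}$ on the length of $\mathbf b_{j,n}$, we get

$$\sum_m\|\mathbf b_{j,m}\|_2^{\bar p}\le\lambda\|\mathbf b_{j,n}\|_{\bar p}^{\bar p}\le\lambda^2F^{\bar p}\,2^{-i(u\bar p-d)}\le\lambda^2N\big(FN^{-u/d}\big)^{\bar p}.$$

So each pair of levels accounts for at most $\lambda^2N$ heavy nodes. The final partition therefore has at most $1+2^d\lambda^2D^2N\lesssim N$ cubes.

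Sum (8) over this partition, with $r=2$. None of its cubes is heavy, and Cauchy–Schwarz gives $\sum_m\sqrt{|T_m|}\lesssim\sqrt{N\tau}$. Thus

$$R(n)/G\lesssim BN^{1-\gamma}\tau^\gamma+FN^{1/2-u/d}\sqrt\tau+\Delta_n.\tag{11}$$

The first two terms are equal at

$$N_*=(F/B)^{d/u}\quad\text{if }\gamma=\tfrac12,\qquad N_*=(F\sqrt\tau/B)^{2d/(2u+d)}\quad\text{if }\gamma=0.$$

Take $N=\max\{1,N_*\}$. The second term of (11) is then at most the first, and the first is at most $B\tau^\gamma+BN_*^{1-\gamma}\tau^\gamma$. This is the contribution of $n$ stated in the theorem.

**Step 4: The remainder.** Since $D\ge J$, we always have

$$\sum_{n\in\mathcal L}\Delta_n\le T\sum_{j\ge J}\|\mathbf b_j\|_\infty\lesssim\|f\|_{B^s_{pq}}T^{1-S/d}.$$

If $l\le D-J$, then (9) gives instead $\Delta_n\lesssim F\tau2^{-J\varepsilon}\le F\tau^{1-u/d}$. For $u<d/2$, this is absorbed in (10). For $u\ge d/2$ and $N\le\tau$, it is absorbed by the second term of (11). For $N>\tau$, we replace (11) by the trivial bound $R(n)\le2GB\tau\le2GBN^{1-\gamma}\tau^\gamma$. Summing over the leaves completes the proof. ∎

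## D Discussion of the two adjustments in Theorem 2

In both examples the loss is $\ell_t(y)=|y-f(x_t)|$, and all inputs lie in one leaf $n$, where we take $s_n=s$. The other leaves then contribute nothing to the first bound of Theorem 2.

**The volume factor.** Take a Daubechies basis, $p<\infty$, $d/p<s<d/2$, and a leaf with $2^{l(n)d}\asymp T$. At some level $j$ with $2^{(j-l(n))d}\asymp T$, there are $T$ wavelets $\psi_{j,k_t}$ with disjoint supports inside $\mathcal X_n$. Choose $x_t$ with $|\psi_{j,k_t}(x_t)|\ge2^{jd/2}/\sqrt\lambda$. For independent uniform signs $\xi_t$, let

$$f:=\sum_t\xi_t\,\psi_{j,k_t}/\psi_{j,k_t}(x_t).$$

Since $f(x_t)=\xi_t$, every algorithm has expected regret at least $T$. We may take $B=M\sqrt\lambda$, and $F_n=O(T^{s/d})$. Dropping the volume factor from (4) would multiply $F_n$ by $2^{-l(n)d/p}\asymp T^{-1/p}$. The sum over leaves would then be $O(T^{1-1/p})$, so it could not bound the regret.

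**The remainder.** Take the Haar basis, $d/p<s<1$, and a leaf of level $D$. Let $f$ be a fixed nonzero smooth bump, rescaled to a cube of level $D+1$ inside $\mathcal X_n$, and draw the inputs independently and uniformly from that cube. Every predictor $\hat f_t$ of Algorithm 2 is constant on this cube, so the expected regret is at least $cT$ for some $c>0$. On the other hand, $B$ and $F_n$ are bounded independently of $T$, so the sum over leaves is $O(T^{\max\{1/2,\,1-s/d\}})$. The term $\Delta$ therefore cannot be dropped for all prunings.
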